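# The MBFGS algorithm can be slower than steepest descent on convex objective functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MBFGS update corrects the BFGS secant equation by means of function values. We show that this correction destroys the worst-case guarantee of the BFGS algorithm on convex functions. For every $N$ and all Wolfe constants $0<\epsilon_1<\epsilon_2<1$, we construct a convex function of three variables on which the optimality gap after $N$ MBFGS iterations is at least $cN^{-2/3}$. Its Hessian, the Lipschitz constant of its Hessian and the diameter of its level set are bounded by one. The function and the initial matrix depend on $N$, but from the same data steepest descent and BFGS with Wolfe steps reach a gap $O(N^{-1})$. The slow steps are produced by ordinary step halving, in a monotone or nonmonotone linesearch. For monotone Wolfe steps we also prove a complexity bound in terms of a Hölder constant of the Hessian, and show that its growth as this constant tends to infinity is exact.

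*MSC:* 90C25; 90C53; 65K05

*Keywords:* MBFGS algorithm; Nonmonotone linesearch; Convex optimization; Worst-case complexity

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth and convex, with gradient $g$ and minimum value $f^*$. We write $f_k=f(x_k)$, $g_k=g(x_k)$ and $\Delta_k=f_k-f^*$, and $\|\cdot\|$ is the Euclidean norm or an induced norm. A quasi-Newton method minimizes $f$ by the iteration
$$x_{k+1}=x_k+\alpha_kd_k,\qquad B_kd_k=-g_k. \tag{1.1}$$
Put $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and
$$\mathcal U(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}. \tag{1.2}$$
The BFGS algorithm takes $B_{k+1}=\mathcal U(B_k,s_k,y_k)$. The MBFGS algorithm of Wei and his coauthors [13,14] takes
$$B_{k+1}=\mathcal U(B_k,s_k,y_k^*),\qquad y_k^*=y_k+A_ks_k,\qquad A_k=\frac{2(f_k-f_{k+1})+(g_{k+1}+g_k)^Ts_k}{\|s_k\|^2}. \tag{1.3}$$
Its quadratic model then interpolates $f_k$, a condition used earlier by Yuan [16]. Liu, Yao and Wei [8] combine (1.3) with the GLL linesearch [4,5]:
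$$f_{k+1}\le\max_{0\le j\le\min\{k,M_0\}}f_{k-j}+\epsilon_1g_k^Ts_k, \tag{1.4}$$
$$g_{k+1}^Ts_k\ge\max\{\epsilon_2,\,1-\|s_k\|^p\}\,g_k^Ts_k. \tag{1.5}$$
Here $M_0\ge0$ is an integer and $p<1$. We assume throughout that $0<\epsilon_1<\epsilon_2<1$. Steps that satisfy (1.4) and (1.5) with $M_0=p=0$ are called *Wolfe steps*. They are acceptable for every $M_0$ and $p$.

The convergence theorems for (1.3) in [8,14] assume uniform convexity. For general convex functions, Yuan and Wei [15] replace $A_k$ by $\max\{A_k,0\}$. The BFGS algorithm needs no such change. Powell [11] proved that it converges on convex functions with bounded level sets, and Ding, Jin, Yang and Zhou [3] proved that $\Delta_N=O(1/N)$, the rate of steepest descent. Explicit rates under uniform convexity are given in [6,12].

Since (1.3) is designed to be more accurate than the BFGS update, we ask whether it keeps this guarantee on convex functions. We prove that it does not.

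* With a Lipschitz Hessian, the gap after $N$ iterations can be of order $N^{-2/3}$ (Theorem 4.4).
* There are problems on which MBFGS needs order $K$ iterations and BFGS needs $O(\ln K)$, for arbitrarily large $K$ (Theorem 4.5).
* With Wolfe steps, the BFGS bound on the number of iterations holds for MBFGS after multiplication by an explicit factor that involves a Hölder constant of the Hessian (Theorem 3.3). This factor is attained when the constant is large.

The lower bounds hold for all $M_0$ and $p$. Their functions and initial matrices depend on the number of iterations.

The cause is that $s_k^Ty_k^*$ gives almost no weight to curvature near the start of a step. We construct a descending spiral on which nearly all the curvature of every step lies there. Rotationally symmetric orbits were used for nonconvex counterexamples to BFGS by Dai [2] and Mascarenhas [9], and we borrow that device. Our upper bounds use the potential of Byrd and Nocedal [1], as in [3].

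Section 2 states the algorithm. Sections 3 and 4 prove the upper and the lower bounds, and Section 5 compares the methods.

## 2. The algorithm

**Algorithm 2.1** (The nonmonotone MBFGS algorithm [8]).

**Step 0:** Take $x_0$ and a symmetric positive definite $B_0$. Set $k=0$.

**Step 1:** Stop if $g_k=0$. Otherwise compute $d_k=-B_k^{-1}g_k$.

**Step 2:** Find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies (1.4) and (1.5).

**Step 3:** Compute $B_{k+1}$ from (1.3), increase $k$ by one, and return to Step 1.

We say that the algorithm uses *step halving* if Step 2 tries $1,\frac12,\frac14,\dots$ until (1.4) holds, and accepts that trial if it also satisfies (1.5). The usual bisection linesearch [7] works in this way. What it does when (1.5) fails will not matter.

We use two elementary facts. First, $y_k^*$ is the unique vector such that
$$y_k^*-y_k\in\mathbb Rs_k,\qquad s_k^Ty_k^*=2D_k,\qquad\text{where } D_k=f_k-f_{k+1}+g_{k+1}^Ts_k. \tag{2.1}$$
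Second, the update can be reversed. If $B'$ is positive definite and $w^Ts>0$, then
$$B=\mathcal U(B',s,w)\quad\Longrightarrow\quad Bs=w,\quad B'=\mathcal U(B,s,B's). \tag{2.2}$$
Indeed, $Bs=w$ is the secant equation, and therefore $B-Bss^TB/s^TBs=B'-B'ss^TB'/s^TB's$.

## 3. Upper bounds

For $\nu>0$ let $j=\lceil\nu\rceil+1$ and
$$[f]_{2+\nu}=\sup_{x\ne x'}\frac{\|\nabla^jf(x)-\nabla^jf(x')\|}{\|x-x'\|^{2+\nu-j}}.$$
For $\nu\le1$ this is the Hölder constant of the Hessian with exponent $\nu$.

**Assumption (A).**

(i) $f$ is convex and $\|\nabla^2f(x)\|\le L$ on $\mathbb R^n$.

(ii) $[f]_{2+\nu}\le M$, where $M>0$.

(iii) The level set $\{x: f(x)\le f_0\}$ has diameter at most $R$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\epsilon_1,\epsilon_2,\nu$ and, in Section 4, on $M_0$. Put
$$\delta_k=-g_k^Ts_k,\qquad \Psi_k=\operatorname{Tr}(B_k/L)-\ln\det(B_k/L)-n\ge0,$$
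$$\bar M=MR^{2+\nu},\qquad \Omega(\delta)=\delta+\bar M^{1/(1+\nu)}\delta^{\nu/(1+\nu)}.$$

**Lemma 3.1.** *Let Assumption (A) hold and let Algorithm 2.1 take Wolfe steps. Then $D_k>0$ and*
$$\frac{\|y_k^*\|^2}{s_k^Ty_k^*}\le2L,\qquad \frac{\delta_k^2}{s_k^Ty_k^*}\le C\,\Omega(\delta_k). \tag{3.1}$$

**Proof.** Let $\psi(t)=s_k^T\nabla^2f(x_k+ts_k)s_k\ge0$. Then
$$I:=\int_0^1\psi(t)\,dt=s_k^Ty_k\ge(1-\epsilon_2)\delta_k,\qquad D_k=\int_0^1t\,\psi(t)\,dt.$$
Let $\psi$ attain its maximum $S$ on $[0,1]$ at $t_0$. Let $J\subset[0,1]$ be an interval that contains $t_0$ and has length $w=\min\{1,(I/\bar M)^{1/(1+\nu)}\}$.

Since $\|s_k\|\le R$, the Taylor polynomial $P$ of $\psi$ at $t_0$ of degree $\lceil\nu\rceil-1$ satisfies $|\psi-P|\le\bar Mw^\nu$ on $J$. By the equivalence of norms on polynomials of fixed degree,
$$S=P(t_0)\le\frac Cw\int_J|P|\le C\Big(\frac Iw+\bar Mw^\nu\Big)\le\frac{2CI}{w}.$$
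Among functions with values in $[0,S]$ and integral $I$, the first moment is least for the one equal to $S$ on $[0,I/S]$. Hence $2D_k\ge I^2/S\ge cIw>0$. This gives the second inequality in (3.1).

By (2.1), $y_k^*$ and $y_k$ have the same component orthogonal to $s_k$, so
$$\|y_k^*\|^2\le\|y_k\|^2+4D_k^2/\|s_k\|^2.$$
Assumption (A)(i) gives $\|y_k\|^2\le2LD_k$ and $2D_k\le L\|s_k\|^2$ [10, Theorem 2.1.5]. The first inequality follows. □

**Lemma 3.2.** *Under the same hypotheses, if $N\ge\max\{1,\Psi_0\}$ steps are taken, then*
$$\frac1N\sum_{k<N}\frac{\Omega(\delta_k)}{\|g_k\|^2}\ge\frac cL. \tag{3.2}$$

**Proof.** We have $s_k^TB_ks_k=\alpha_k\delta_k$ and $\det B_{k+1}/\det B_k=s_k^Ty_k^*/(\alpha_k\delta_k)$. Take traces in (1.3), and use (3.1) and $t\ge1+\ln t$:
$$\Psi_{k+1}-\Psi_k\le2-\frac{\alpha_k\|g_k\|^2}{L\delta_k}-\ln\frac{s_k^Ty_k^*}{\alpha_k\delta_k}\le1+\ln\frac{L\delta_k^2}{\|g_k\|^2\,s_k^Ty_k^*}\le\ln\frac{CL\,\Omega(\delta_k)}{\|g_k\|^2}.$$
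The left sides add up to $\Psi_N-\Psi_0\ge-N$. The arithmetic–geometric mean inequality now gives (3.2). □

**Theorem 3.3.** *Let Assumption (A) hold and let Algorithm 2.1 take Wolfe steps.*

(a) *If $\|g_k\|>\varepsilon>0$ for all $k<N$, then*
$$N\le\Psi_0+C\,\frac{L\Delta_0}{\varepsilon^2}\,(1+K),\qquad K=\Big(\frac{LMR^{2+\nu}}{\varepsilon^2}\Big)^{1/\nu}. \tag{3.3}$$

(b) *If $N\ge\max\{1,\Psi_0\}$, then*
$$\Delta_N\le CLR^2\Big[\frac1N+\Big(\frac{MR^\nu}{LN^\nu}\Big)^{1/(2+\nu)}\Big]. \tag{3.4}$$

**Proof.** By (1.4), $\epsilon_1\delta_k\le\Delta_k-\Delta_{k+1}$.

(a) We may assume $N\ge\max\{1,\Psi_0\}$. Since $\Omega$ is concave and increasing, (3.2) gives $\Omega(\Delta_0/(\epsilon_1N))\ge c\varepsilon^2/L$. One of the two terms of $\Omega$ is at least half of the right side. Solving for $N$ in each case gives (3.3).

(b) We may assume $\Delta_N>0$. For $a>1$,
$$\epsilon_1\sum_{k<N}\delta_k\Delta_k^{-a}\le\int_{\Delta_N}^\infty t^{-a}\,dt.$$
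Insert the convexity bound $\|g_k\|\ge\Delta_k/R$ in (3.2). Use the last inequality with $a=2$ and, after Jensen's inequality, with $a=2(1+\nu)/\nu$. We obtain
$$\frac c{LR^2}\le\frac1{N\Delta_N}+\Big(\frac{\bar M}{N^\nu\Delta_N^{2+\nu}}\Big)^{1/(1+\nu)},$$
which implies (3.4). □

**Remark 3.4.** For the BFGS algorithm with Wolfe steps, $\|y_k\|^2\le Ls_k^Ty_k$ and $s_k^Ty_k\ge(1-\epsilon_2)\delta_k$. Thus (3.1) holds for $y_k$ with $\Omega(\delta)=\delta$, and *(3.3) and (3.4) hold with $M$ replaced by $0$*. Up to constants these are the bounds of [3]. The same conclusion holds for the truncated update of [15], since it uses $y_k^*$ only when $s_k^Ty_k^*\ge s_k^Ty_k$.

## 4. Lower bounds

We construct an exact run of Algorithm 2.1 on a function of the form $\exp(\eta(\zeta+h(u)))$, where $u\in\mathbb R^2$, $\zeta\in\mathbb R$, $h$ is convex and $\eta$ is small. The points $u_k$ go round a slightly bent square, two steps to a side, and each step lowers the function by a fraction $O(\eta)$.

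Fix $\theta=(\epsilon_1+\epsilon_2)/2$ and put $\Theta=\theta^2$. Let $Q$ be the quarter turn $Q(a,b)=(b,-a)$, which also acts on $\mathbb R^3$ by fixing the third coordinate. Quantities given for $k=0,1$ are extended to all integers $k$ as follows: scalars have period two, vectors satisfy $w_{k+2}=Qw_k$, and matrices satisfy $X_{k+2}=QX_kQ^T$.

There are three parameters $\phi,\eta,\beta$. The unknowns are $\xi$, $\ell_1$ and, for $k=0,1$, a vector $q_k\in\mathbb R^2$ and numbers $b_k,\tau_k,a_k$. Put
$$t_0=(1,0),\quad t_1=(\cos\phi,-\sin\phi),\quad m_0=2\xi,\quad m_1=2,\quad \ell_0=1+\xi,$$
$$v_k=\ell_k(t_k,b_k),\quad \gamma_k=(q_k,1),\quad \rho_k=-(q_k^Tt_k+b_k),\quad E_k=(e^{\eta\tau_k}-1)/\eta,$$
with $E_k=\tau_k$ at $\eta=0$. Up to scaling, $v_k$, $\gamma_k$ and $a_k$ will be the step, the gradient and the stepsize. The scaled matrices $X_k$ are defined by
$$X_k^{-1}=e^{\eta\tau_k}\Pi_k^TX_{k+1}^{-1}\Pi_k+\frac{v_kv_k^T}{a_k\ell_k\rho_k},\qquad \Pi_k=I+\frac{\gamma_kv_k^T}{\ell_k\rho_k}. \tag{4.1}$$
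This is the inverse form of the backward update $X_k=\mathcal U(e^{-\eta\tau_k}X_{k+1},v_k,-a_k\gamma_k)$. We impose the equations
$$q_{k+1}-e^{\eta\tau_k}q_k-m_kt_k=\eta\,(X_{k+1}v_k)_{1,2}, \tag{4.2}$$
$$q_{k+1}^Tt_k+b_k=-\theta\rho_k, \tag{4.3}$$
$$E_k+\gamma_{k+1}^Tv_k=\tfrac12\eta\,v_k^TX_{k+1}v_k, \tag{4.4}$$
$$\tau_0+\tau_1+\ell_0b_0+\ell_1b_1=0, \tag{4.5}$$
$$(X_{k+1}v_k)_3=-E_k-\beta m_kb_k, \tag{4.6}$$
where the outer subscripts select coordinates.

**Lemma 4.1.** *There are $\xi_*\in(0,\frac14)$ and an integer $i\ge1$ such that, for $(\phi,\eta,\beta)$ near zero, (4.1)–(4.6) have a solution that depends smoothly on these parameters, with $X_k$ positive definite, $\ell_k,\rho_k,\tau_k,a_k>0$, and*
$$a_0=2^{-i}a_1,\qquad v_k^TX_{k+1}v_k>\tau_k^2. \tag{4.7}$$
*At $\phi=\eta=\beta=0$ it has $\xi=\xi_*$ and*
$$q_0=(1+\xi)(-1,1),\qquad q_1=(\xi-1,\,1+\xi),\qquad \ell_1=1-\xi. \tag{4.8}$$

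**Proof.** We first take $\phi=\eta=\beta=0$ and treat $\xi\in(0,\frac14)$ as given.

*Equations (4.2)–(4.5).* Equation (4.2) reads $q_{k+1}=q_k+m_kt_k$. Since $Q-I$ is invertible, it determines the $q_k$ in (4.8). Then (4.3) determines $b_k$ and gives $\rho_k=m_k/(1-\theta)$, and (4.4) gives $\tau_k=\theta\ell_k\rho_k$. Equation (4.5) becomes $\ell_0q_1^Tt_0+\ell_1q_2^Tt_1=0$, that is, $\ell_1=1-\xi$. These equations do not involve $a_0,a_1$, and their Jacobian in $(q_k,b_k,\tau_k,\ell_1)$ is nonsingular, because each elimination is a nonsingular linear one.

*The matrices.* Write $w\in\mathbb R^3$ as $w=\mu_k\gamma_k+(\omega_k,0)$, and for $j\ge k$ define
$$\mu_{j+1}=t_j^T\omega_j/\rho_j,\qquad \omega_{j+1}=\omega_j-(1-\theta)(t_j^T\omega_j)\,t_j.$$
Since $\gamma_{k+1}-\gamma_k=(1-\theta)\rho_k(t_k,0)$, we have
$$v_k^Tw=\ell_k\rho_k(\mu_{k+1}-\mu_k),\qquad \Pi_kw=\mu_{k+1}\gamma_{k+1}+(\omega_{k+1},0).$$
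Any four consecutive $t_j$ run along each coordinate axis twice, so $\omega_{j+4}=\Theta\omega_j$. Therefore $Q^T\Pi_1\Pi_0$ has spectral radius less than one. For $a_0,a_1>0$, the linear system (4.1) thus has a unique solution, given by
$$w^TX_k^{-1}w=\sum_{j\ge k}\Gamma_j(\mu_{j+1}-\mu_j)^2,\qquad \Gamma_j=\ell_j\rho_j/a_j. \tag{4.9}$$
If this sum vanishes, the $\mu_j$ are all equal and tend to zero, which forces $w=0$. So $X_k$ is positive definite. The spectral radius condition is open, and hence (4.1) defines $X_k$ as a smooth positive definite function of all nearby unknowns and parameters.

We now evaluate (4.9). Put $r=\theta\xi$. Introduce coordinates $\kappa=(\kappa_1,\kappa_2)$ by $\omega_0=\rho_0(\kappa_1,-\kappa_2)$ when $k=0$, and by $\omega_1=\rho_0(\theta\kappa_1,-\kappa_2)$ when $k=1$. For $k=0$,
$$(\mu_1,\mu_2,\mu_3,\mu_4)=(\kappa_1,\,r\kappa_1,\,\kappa_2,\,r\kappa_2),\qquad \mu_{j+4}=-\Theta\mu_j\quad(j\ge1).$$
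For $k=1$ the values $\mu_2,\mu_3,\dots$ are the same. Thus
$$w^TX_k^{-1}w=\Gamma_k(\mu_k-P_k^T\kappa)^2+\kappa^TW_k\kappa\qquad(k=0,1),$$
where $P_0=(1,0)$, $P_1=(r,0)$ and
$$\kappa^TW_0\kappa=\frac{\Gamma_1(1-r)^2(\kappa_1^2+\kappa_2^2)+\Gamma_0(\kappa_2-r\kappa_1)^2+\Gamma_0(\Theta\kappa_1+r\kappa_2)^2}{1-\Theta^2},$$
$$\kappa^TW_1\kappa=\kappa^TW_0\kappa-\Gamma_1(1-r)^2\kappa_1^2.$$
By (4.3) and $t_{-1}=(0,1)$,
$$v_{k-1}^Tw=-\tau_{k-1}(\mu_k-V_k^T\kappa),\qquad V_0=(0,-r/\Theta),\quad V_1=(1,0).$$

The vector $X_kv_{k-1}$ minimizes $\frac12w^TX_k^{-1}w-v_{k-1}^Tw$. It therefore has $\mu_k-P_k^T\kappa=-\tau_{k-1}/\Gamma_k$ and $\kappa=-\tau_{k-1}W_k^{-1}(P_k-V_k)$. As $\mu_k$ is the third coordinate of $w$, we get
$$(X_kv_{k-1})_3=-\tau_{k-1}Y_k,\qquad v_{k-1}^TX_kv_{k-1}=\tau_{k-1}^2(Y_k+Z_k), \tag{4.10}$$
$$Y_k=\Gamma_k^{-1}+P_k^TW_k^{-1}(P_k-V_k),\qquad Z_k=-V_k^TW_k^{-1}(P_k-V_k).$$
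The off-diagonal entry of $W_0$ is $-\Gamma_0r/(1+\Theta)<0$. So $W_0^{-1}$ has positive entries, and $Z_0>0$. Also $Z_1=(1-r)(W_1^{-1})_{11}>0$.

*Equation (4.6).* By (4.10) it reads $Y_0=Y_1=1$, and this implies the inequality in (4.7). The formulas for $W_0,W_1$ remain positive definite at $r=0$, where
$$Y_0=\frac1{\Gamma_0}+\frac{1-\Theta^2}{\Gamma_1+\Theta^2\Gamma_0},\qquad Y_1=\frac1{\Gamma_1}.$$
At $r=0$, the pair $(\Gamma_0,\Gamma_1)=(1/\Theta,1)$ is a solution, and the Jacobian is triangular with negative diagonal. Hence for small $\xi$ there is a smooth solution $\Gamma_k(\xi)$ with nonsingular Jacobian. Along it,
$$\frac{a_0}{a_1}=\frac{\xi(1+\xi)}{1-\xi}\,\frac{\Gamma_1(\xi)}{\Gamma_0(\xi)}.$$
The right side vanishes at $\xi=0$ and has derivative $\Theta$ there. Choose a small $\xi_*>0$ at which it equals some $2^{-i}$ and has positive derivative.

Now regard $\xi$ as an unknown and add the equation $a_0=2^{-i}a_1$ to (4.2)–(4.6). The eliminations above show that the full Jacobian is nonsingular at this solution. The implicit function theorem gives the solution for nearby $(\phi,\eta,\beta)$, and the strict inequalities persist. □

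Define $u_k\in\mathbb R^2$ and $\zeta_k,h_k\in\mathbb R$ by
$$u_{k+1}=u_k+\ell_kt_k,\qquad \zeta_{k+1}=\zeta_k+\ell_kb_k,\qquad h_{k+1}=h_k-\tau_k-\ell_kb_k,$$
where $\zeta_0=h_0=0$ and $u_0$ is determined by $u_2=Qu_0$. Then $u_{k+2}=Qu_k$, and $h_k$ has period two by (4.5). Step $k$ lowers $\zeta_k+h_k$ by $\tau_k$.

**Lemma 4.2.** *One can fix $\phi>0$ and $\eta_0>0$ such that, for $0<\eta\le\eta_0$ and $0\le\beta\le\eta$, there is a convex $h\in C^\infty(\mathbb R^2)$ with*
$$h(u_k)=h_k,\qquad\nabla h(u_k)=q_k,\qquad h\ge-C,\qquad\|\nabla^jh\|\le C_j\eta^{1-j}\quad(j\ge1), \tag{4.11}$$
$$h(u_k+2\ell_kt_k)+2\ell_kb_k-h_k>M_0\max\{\tau_0,\tau_1\}. \tag{4.12}$$
*The constants do not depend on $\eta$ or $\beta$.*

**Proof.** Let $l_j(u)=h_j+q_j^T(u-u_j)$ and $G_{k,j}=h_k-l_j(u_k)$, with indices modulo 8. We claim that $G_{k,j}\ge c\eta$ for $k\ne j$. By (4.4) and (4.7), for small parameters,
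$$G_{k,k+1}=\tau_k+\gamma_{k+1}^Tv_k=\tfrac12\eta\big(v_k^TX_{k+1}v_k-\tau_k^2+O(\eta)\big)\ge c\eta. \tag{4.13}$$

For the other pairs, symmetry lets us take $j\in\{1,2\}$. At $\phi=\eta=\beta=0$ the points $u_0,\dots,u_7$ are
$$(-1,1),\ (\xi,1),\ (1,1),\ (1,-\xi),\ (1,-1),\ (-\xi,-1),\ (-1,-1),\ (-1,\xi).$$
The values $h_k$ are $0$ for even $k$ and $\xi^2-1$ for odd $k$, and
$$l_1(a,b)=(\xi-1)(a+1)+(1+\xi)(b-1),\qquad l_2(a,b)=(1+\xi)(a+b-2).$$
Substitution shows that $G_{k,j}>0$ for $k\ne j$, except for $G_{0,1}$, $G_{1,2}$ and $G_{7,1}$, which vanish. The first two are covered by (4.13).

For $\eta=\beta=0$ and general $\phi$, equations (4.2) and (4.4) give
$$G_{7,1}=G_{7,0}+G_{0,1}+\ell_1(q_1-q_0)^Tt_{-1}=\ell_1m_0\sin\phi.$$
The claim follows by continuity if we fix a small $\phi>0$ and then take $\eta_0$ small. We may also arrange that
$$\|u_k\|_\infty\le1+\tfrac12\xi_*,\qquad \|u_k+2\ell_kt_k\|_\infty\ge1+\tfrac32\xi_*.$$

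For a large constant $\Lambda$ put
$$\bar h(u)=\max\{l_0(u),\dots,l_7(u),\ \Lambda(\|u\|_\infty-1-\xi_*)\}.$$
This function is convex, bounded below and Lipschitz, uniformly in $\eta$ and $\beta$. It satisfies (4.12) when $\Lambda$ is large. By the claim it equals $l_k$ on a disc of radius $2c'\eta$ about $u_k$, for a constant $c'>0$.

Let $h$ be the convolution of $\bar h$ with a fixed smooth radial probability density, rescaled to have support of radius $c'\eta$. Then $h$ is convex, $h\ge\bar h$ by Jensen's inequality, and $h=l_k$ near $u_k$. The derivative bounds follow by placing one derivative on $\bar h$ and the others on the density. □

**Lemma 4.3.** *Let $N\ge1$ be an integer, $\lambda>0$, $T\ge2$ and $0<\sigma\le1/T$. There are a convex $f\in C^\infty(\mathbb R^3)$, a point $x_0$ and a matrix $B_0$ with the following properties.*

(a) *The level set has diameter at most $11$, $\Delta_0\le2\lambda T$, and*
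$$\|\nabla^2f\|\le C\lambda\sigma^{-2},\qquad [f]_{2+\nu}\le C\lambda(\sigma^{-2-\nu}+N^\nu).$$

(b) *The eigenvalues of $B_0$ lie in $[c\lambda N^{-2},\,C\lambda\sigma^{-2}]$.*

(c) *For every $p<1$, the first $N$ steps of Algorithm 2.1 with step halving are Wolfe steps with $g_{k+1}^Ts_k<0$, all longer trials fail (1.4), and*
$$\|g_k\|\ge\frac\lambda{3\sigma},\qquad\Delta_k\ge\frac{\lambda T}{20}\qquad(0\le k\le N).$$

**Proof.** *The function.* Take $\beta=\sigma^2\eta$. The number $a_1$ depends continuously on $\eta$ and stays between two positive constants. Given a small constant $c_1$, the intermediate value theorem therefore gives $\eta\in[c/N,c_1/N]$ such that $\eta a_1$ is a power of $\frac12$. By (4.7), so is $\eta a_0$. We take $c_1$ so small that $\eta\le\eta_0$, $N\eta\tau_k\le1$, $\eta h\ge-1$ and $\eta|h_k|<1$.

Fix two smooth convex functions $\Phi,\chi$ on $\mathbb R$ whose second derivatives have compact support. We require $\Phi(t)=e^t$ near $[-1,0]$ and $\Phi'\ge\frac1{10}$ everywhere. We require $\chi(t)=0$ for $t\le0$ and $\chi(t)=t-1$ for $t\ge2$. For $x=(u,z)\in\mathbb R^2\times\mathbb R$ define
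$$f(x)=\lambda\Big[\Phi\big(z/\sigma+\eta h(u)\big)+2\chi(-z/\sigma-T)+T\chi(\|u\|-2)\Big]. \tag{4.14}$$
Each term is smooth and convex, and the last two are nonnegative.

*The run.* Let $S=\operatorname{diag}(1,1,\sigma\eta)$. For $0\le k\le N$ put
$$x_k=S(u_k,\zeta_k),\qquad B_k=\eta^2f_kS^{-1}X_kS^{-1},\qquad\alpha_k=\eta a_k.$$
We have $\eta(\zeta_k+h_k)\in[-1,0]$, $\eta\zeta_k>-2$ and $\|u_k\|<2$. So the last two terms of (4.14) vanish near $x_k$, and
$$f_0=\lambda,\qquad f_k=e^{\eta\tau_k}f_{k+1},\qquad g_k=\eta f_kS^{-1}\gamma_k,\qquad s_k=Sv_k.$$
Since $X_0$ and $X_0^{-1}$ are uniformly bounded, (b) holds.

Equation (4.1) becomes $B_k=\mathcal U(B_{k+1},s_k,-\alpha_kg_k)$. By (2.2), $B_ks_k=-\alpha_kg_k$ and $B_{k+1}=\mathcal U(B_k,s_k,B_{k+1}s_k)$. Equations (4.2) and (4.6) together say that
$$\eta X_{k+1}v_k=\gamma_{k+1}-e^{\eta\tau_k}\gamma_k-(m_k/\ell_k)S^2v_k.$$
From this and (4.4),
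$$B_{k+1}s_k=y_k-\eta f_{k+1}(m_k/\ell_k)\,s_k,\qquad s_k^TB_{k+1}s_k=2D_k. \tag{4.15}$$
Hence $B_{k+1}s_k=y_k^*$ by (2.1). Thus (1.1) and (1.3) hold exactly.

*The linesearch.* By (4.3), $g_{k+1}^Ts_k=\theta e^{-\eta\tau_k}g_k^Ts_k$. If $c_1$ is small, the factor $\theta e^{-\eta\tau_k}$ lies in $(\epsilon_1,\epsilon_2)$. Since $f_{k+1}-f_k\le g_{k+1}^Ts_k$ by convexity, the step is a Wolfe step.

By (4.12), and since $\Phi$ is strictly increasing, $f(x_k+2s_k)$ exceeds the maximum in (1.4). By convexity so does $f(x_k+ts_k)$ for all $t\ge2$. Step halving therefore rejects $1,\frac12,\dots,2\alpha_k$ and accepts $\alpha_k$.

The third coordinate of $g_k$ is $f_k/\sigma\ge\lambda/(e\sigma)$. Moreover,
$$\Delta_k\ge f_k-f(u_0,-\sigma T)\ge\lambda\big(\Phi(-1)-\Phi(-T)\big)\ge\lambda T/20.$$
This proves (c).

*The level set.* From $\Phi(t)\ge1+t$, $\eta h\ge-1$ and $\chi(t)\ge\max\{0,t-1\}$,
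$$f(x)/\lambda\ge|z/\sigma+T+1|-T-1+T\chi(\|u\|-2).$$
Hence $\Delta_0\le\lambda(T+2)\le2\lambda T$. On the level set, $\|u\|\le5$ and $z$ lies in an interval of length $4T\sigma\le4$. The diameter is therefore at most $11$.

*The derivatives.* The function $\Xi(x)=z/\sigma+\eta h(u)$ satisfies $\|\nabla\Xi\|\le C/\sigma$ and $\|\nabla^l\Xi\|\le C_l\eta^{2-l}$ for $l\ge2$. For $j\ge2$ the chain rule gives
$$\nabla^j(\Phi\circ\Xi)=\Phi^{(j)}(\Xi)\,(\nabla\Xi)^{\otimes j}+\mathcal R_j,$$
where every term of $\mathcal R_j$ contains a derivative of $\Xi$ of order at least two. The first term is $O(\sigma^{-j})$, with derivative $O(\sigma^{-j-1})$. With $\bar\sigma=\min\{\sigma,\eta\}$, the remainder is $O(\bar\sigma^{2-j})$, with derivative $O(\bar\sigma^{1-j})$.

A function bounded by $a$, with derivative bounded by $a/b$, has Hölder constant at most $2ab^{-\vartheta}$ for each exponent $\vartheta\in(0,1]$. Applying this to the two parts separately gives
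$$[\Phi\circ\Xi]_{2+\nu}\le C(\sigma^{-2-\nu}+\eta^{-\nu}).$$
The case $j=2$ also bounds the Hessian of $\Phi\circ\Xi$ by $C\sigma^{-2}$. The $j$th derivatives of the other two terms in brackets in (4.14) are $O(\sigma^{-j})$, because $T\le1/\sigma$. Since $\eta\ge c/N$, (a) follows. □

Replacing $f(x)$, $x_0$, $B_0$ by $af(x/b)$, $bx_0$, $aB_0/b^2$, where $a,b>0$, preserves (1.1), (1.3), (1.4) and the Wolfe conditions. We may therefore rescale the run of Lemma 4.3 freely.

**Theorem 4.4.** *Fix $0<\epsilon_1<\epsilon_2<1$, $M_0\ge0$, $p<1$ and $\nu>0$. For every $N\ge2$ there are $f\in C^\infty(\mathbb R^3)$ and $x_0$ that satisfy Assumption (A) with $L=M=R=1$, and a positive definite $B_0$ with $\|B_0\|\le1$ and $\Psi_0\le C\ln N$, such that Algorithm 2.1 with step halving takes $N$ Wolfe steps and*
$$\Delta_N\ge c\,N^{-\nu(1+\nu)/(2+\nu)}. \tag{4.16}$$
*From the same $x_0$ and $B_0$, the BFGS algorithm with any Wolfe steps has $\Delta_N\le C/N$.*

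**Proof.** Apply Lemma 4.3 with $\sigma=\frac12N^{-\nu/(2+\nu)}$, $T=1/\sigma$ and $\lambda=c_2N^{-\nu}$, and shrink the variables by the factor $11$. For a small constant $c_2$, Assumption (A) holds with $L=M=R=1$, and the eigenvalues of $B_0$ lie in $[cN^{-2-\nu},1]$. Hence $\Psi_0\le C\ln N$. The bound $\Delta_N\ge\lambda T/20$ is (4.16).

If $N\ge\Psi_0$, the last assertion is Remark 3.4. Otherwise $N$ is bounded by a constant, and the assertion follows from $\Delta_N\le\Delta_0\le\frac12$. □

The exponent in (4.16) is $\frac23$ for a Lipschitz Hessian. It is less than one for every $\nu<\sqrt2$, and it tends to zero with $\nu$. The next theorem shows that the factor $K$ in (3.3) is attained.

**Theorem 4.5.** *Fix the parameters as in Theorem 4.4. There is $c_0>0$ with the following property. Let $L,M,R,\varepsilon>0$ satisfy*
$$\varepsilon\le c_0LR,\qquad M\ge L^{1+\nu}\varepsilon^{-\nu},$$
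*and let $K$ be as in (3.3). Then there are $f\in C^\infty(\mathbb R^3)$, $x_0$ and $B_0$ such that Assumption (A) holds, $L\Delta_0\le C\varepsilon^2$, $\Psi_0\le C\ln K$, and:*

(a) *Algorithm 2.1 with step halving begins with at least $cK$ Wolfe steps, throughout which $\|g_k\|>\varepsilon$;*

(b) *Algorithm 2.1 with any Wolfe steps reaches $\|g_k\|\le\varepsilon$ within $CK$ iterations;*

(c) *the BFGS algorithm with any Wolfe steps does so within $C\ln K$ iterations.*

**Proof.** The statement is invariant under rescaling, so let $L=1$ and $R=11$. Then $K\ge\varepsilon^{-(2+\nu)/\nu}$, which is large when $c_0$ is small. Let $C_1\ge1$ serve as the constant $C$ in Lemma 4.3. Apply that lemma with
$$T=2,\qquad\sigma=8C_1\varepsilon,\qquad\lambda=4\varepsilon\sigma,\qquad N=\big\lfloor(M/(2C_1\lambda))^{1/\nu}\big\rfloor.$$
For small $c_0$ we have $\sigma\le\frac12$ and $1\le cK\le N\le K$.

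Since $C_1\lambda\sigma^{-2}=\frac12$, we get $\|\nabla^2f\|\le1$ and $[f]_{2+\nu}\le\frac12\sigma^{-\nu}+\frac12M\le M$. Also $\Delta_0\le C\varepsilon^2$, and the eigenvalues of $B_0$ lie in $[c\varepsilon^2K^{-2},1]$, so $\Psi_0\le C\ln K$.

Lemma 4.3(c) gives $\|g_k\|\ge\frac43\varepsilon$ for $k\le N$, which proves (a). Parts (b) and (c) follow from Theorem 3.3(a) and Remark 3.4. □

## 5. Comparison of the methods

Table 1 lists the bounds for a Lipschitz Hessian, with $L=M=R=1$. The quasi-Newton methods take Wolfe steps and start with $\Psi_0=O(\ln N)$.

**Table 1.** Worst-case gap after $N$ iterations.

| Method | Bound | Source |
|---|---|---|
| Steepest descent with stepsize $1/L$ | $O(N^{-1})$ | [10] |
| BFGS | $O(N^{-1})$ | [3] |
| MBFGS with $\max\{A_k,0\}$ | $O(N^{-1})$ | Remark 3.4 |
| MBFGS | between $cN^{-2/3}$ and $CN^{-1/3}$ | Theorems 4.4 and 3.3 |

By (4.15), $A_k<0$ at every step of the slow run. The truncation of Yuan and Wei removes exactly these corrections, and the table shows that it improves the worst-case order.

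Letting $M\to\infty$ in Theorem 4.5 gives a further consequence. No iteration bound for MBFGS can depend only on $L$, $R$, $\varepsilon$ and polynomially on $\Psi_0$, even for $C^\infty$ convex functions of three variables.

Two questions remain open. We have found the exact growth of the complexity in $M$, but not the exact exponent of $N$ in the last row of Table 1. Also, our examples start from a matrix that depends on $N$, and we have not shown that the same lower bounds hold for $B_0=I$.
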